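# Graduated Ticks against Algorithmic Collusion: Capping Memoryless Softmax Q-learning with Decreasing Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a tick schedule can stop learning algorithms from sustaining supracompetitive spreads in a market making game with logit fill probabilities. The algorithms include memoryless Q-learning with softmax exploration at any fixed temperature, any discount factor, and decreasing Robbins–Monro learning rates. Suppose the tick grows as the fourth power of the distance to the midprice, and the grid is fine enough and starts close enough to the midprice. We prove that, almost surely, every expected offer is asymptotically at most $1+\varepsilon$ times the Bertrand–Nash offer. One grid of polynomial size serves any number of market makers and all initial conditions. Refining a uniform grid does not achieve this. With strong price priority and an arbitrarily small uniform tick, two patient Q-learners with suitably staggered learning rates keep the expected best offer above an absolute constant forever, with high probability.

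**Keywords:** Algorithmic Collusion, Q-learning, Market Design, Market Making, Tick Size

## 1. Introduction

An exchange cannot choose the algorithms that supply its liquidity, but it does choose the prices they may quote. Cartea, Chang and Penalva (2022) propose the tick size as an instrument to cap algorithmic rents. In their market making game, the symmetric equilibria on a uniform grid approach the Bertrand–Nash offer as the tick shrinks, which disciplines any algorithm that reaches such an equilibrium. Q-learning escapes this argument. The authors have no Lyapunov function for its dynamics, and their simulations show excess profits that survive refinement of the grid. They suggest that a smaller tick may be unable to bound these profits.

In this paper, we show that the grid can bound them once the tick is allowed to vary with the price. Space the offers $a$ so that the numbers $a^{-3}$ are equidistant, which makes the tick roughly proportional to $a^4$. On a fine enough grid of this shape, with a low enough first offer, expected offers are asymptotically at most $1+\varepsilon$ times the Bertrand–Nash offer, almost surely (Theorem 1). The result covers memoryless softmax Q-learning, its synchronous variant, EXP3, and any mixture of them, under decreasing Robbins–Monro learning rates. For Q-learners that start from equal Q-values and learn slowly enough, the bound holds at every iteration with high probability. The design uses only $\varepsilon$ and an upper bound on the strength of price priority. The monopoly offer remains available.

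The proof does not show, or need, that the algorithms converge. It rests on two facts. First, a Q-learner eventually ranks an offer above another that is persistently less profitable. Second, on our grid, rivals who respect all the rankings established so far make one further undercut profitable. Iterating the two facts brings the ceiling down to the Bertrand–Nash offer.

We also prove that uniform refinement fails, even asymptotically (Theorem 2). For strong price priority and every small enough tick, two patient Q-learners with arbitrarily little exploration can keep the expected best offer above one fourteenth of the monopoly offer forever, with high probability. The construction uses deterministic learning rates that are cut in alternation. We do not settle the case of equal learning rates on a uniform grid.

Our paper relates to three literatures. First, iterated dominance disciplines adaptive learners in supermodular games (Milgrom and Roberts, 1990). Bichler, Durmann and Oberlechner (2024) apply this idea to mean-based pricing algorithms, and Nisan and Zerah (2026) extend it to domination-avoiding algorithms in a logit duopoly. These results need the frequency of dominated actions to vanish, which fails at a fixed temperature. Our induction is in their spirit, but it orders actions without removing any. Requiring only that better actions be more likely is the idea behind the M equilibrium of Goeree and Louis (2018).

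Second, memoryless Q-learners reach supracompetitive prices in Asker, Fershtman and Pakes (2021), Banchio and Mantegazza (2022), and Colliard, Foucault and Lovo (2022). Goll, Heitzig and Barfuss (2025) find metastability and limit cycles under softmax exploration. Xu and Zhao (2026) prove that the Nash outcome is stochastically stable under vanishing uniform exploration in winner-take-all duopolies, and they exclude softmax exploration. We know of no earlier near-Nash bound that holds for every temperature, discount factor and initial condition.

Finally, existing remedies change the feedback that algorithms receive (Banchio and Skrzypacz, 2022) or the allocation of demand (Johnson, Rhodes and Wildenbeest, 2023). Ours changes only the list of admissible prices.

Section 2 establishes the ranking property. Section 3 presents the game and the grid. Section 4 gives the main results, and Section 5 discusses their scope. The appendices contain the two longer proofs.

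## 2. Algorithm dynamics and the ranking of actions

### 2.1. Intuition

Consider a repeated game with $I\ge2$ players, a set $\mathcal A$ of $K$ actions, and bounded rewards. At iteration $n$, player $i$ draws an action from a policy $x_i(\cdot\,;n)$. The draws are independent given the past. Let $\Pi_i(a;n)$ be the conditional expected reward of action $a$ against the rivals' current policies. We omit $i$ and $n$ when they are clear.

Each player has her own deterministic learning rates $\gamma_n\in(0,1]$, with

$$\gamma_n \text{ non-increasing},\qquad \sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^{q}<\infty\ \text{ for some } q>1. \tag{1}$$

A Q-learner has parameters $\tau\in(0,\infty)$ and $\delta\in[0,1)$. She plays $x(a)=e^{\tau Q(a)}/Z$, where $Z=\sum_{a}e^{\tau Q(a)}$. She updates only the action played, by

$$Q(a)\leftarrow Q(a)+\gamma_n\,[\,\text{reward}+\delta\max Q-Q(a)\,].$$

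The Q-values remain in a bounded box. Their mean dynamics are

$$\dot Q(a)=x(a)\,[\,\Pi(a)+\delta\max Q-Q(a)\,]. \tag{2}$$

The factor $x(a)$ makes each action learn at its own speed. It cancels in the variables $e^{-\tau Q(a)}$. For two actions $a,a'$, put $W=e^{-\tau Q(a')}-e^{-\tau Q(a)}$, which has the sign of $Q(a)-Q(a')$. Then

$$\dot W=\frac{\tau}{Z}\,\big[\,\Pi(a)-\Pi(a')-\big(Q(a)-Q(a')\big)\big]. \tag{3}$$

If $a'$ is persistently more profitable than $a$, then $W$ becomes negative and stays so.

### 2.2. Algorithm dynamics

**Definition 1** *An algorithm is* ordinal *if, whatever its rivals do and for all $a,a'$, almost surely*

$$\liminf_n\,[\Pi(a';n)-\Pi(a;n)]>0\quad\Longrightarrow\quad\limsup_n\,[x(a;n)-x(a';n)]\le0 .$$

This requirement is weak. Even permanent uniform randomisation satisfies it.

Synchronous Q-learning applies the Q-update to every action, using counterfactual rewards. EXP3 (Auer et al., 2002) plays $x(a)=(1-\gamma_n)w(a)/\sum w+\gamma_n/K$, and adds $\gamma_n\cdot\text{reward}/(Kx(a))$ to $\log w(a)$ for the action played.

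**Proposition 1** *Under (1), Q-learning, synchronous Q-learning and EXP3 are ordinal, for all parameters and initial conditions.*

**Proof** Fix $d,\eta>0$. For Q-learning, Taylor's formula shows that the conditional mean of $W_{n+1}-W_n$ is $\gamma_n$ times the right-hand side of (3), plus $O(\gamma_n^2)$. For synchronous Q-learning, take $W=Q(a)-Q(a')$, whose conditional mean increment is $\gamma_n[\Pi(a)-\Pi(a')-W]$.

In both cases there are $c,C>0$ with the following properties. The increment is at most $C\gamma_n$ in absolute value, and its martingale part is $\gamma_n\xi_n$ with $|\xi_n|\le C$. Its conditional mean is at most $-2c\gamma_n$ whenever $W_n\ge0$, $\Pi(a';n)-\Pi(a;n)\ge d$, and $\gamma_n$ is small.

Let $B_j$ be the event that $\sum_{n=j}^{N}\gamma_n(\xi_n-c)>\eta$ for some $N$. By Hoeffding's lemma, the exponential of $2c/(C^2\gamma_j)$ times this sum is a supermartingale. Hence

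$$\mathbb P(B_j)\le \exp\big(-2c\eta/(C^2\gamma_j)\big)=O(\gamma_j^q). \tag{4}$$

Suppose that $\gamma_{n_0}$ is small, that no $B_j$ with $j\ge n_0$ occurs, and that $\Pi(a';n)-\Pi(a;n)\ge d$ for $n_0\le n<N$. Then

$$W_N\le\max\Big\{2\eta,\ W_{n_0}+\eta-c\sum_{n=n_0}^{N-1}\gamma_n\Big\}. \tag{5}$$

The second bound applies if $W\ge0$ throughout $[n_0,N)$. Otherwise, restart just after the last negative value, where $W\le C\gamma_{n_0}\le\eta$.

By (4), almost surely only finitely many $B_j$ occur. Let $N\to\infty$, and then let $d,\eta\to0$ along a sequence. This gives $\limsup W_n\le0$ on the event in Definition 1, which suffices because $x(a)-x(a')$ is at most a constant times $\max\{W,0\}$.

For EXP3, $\log w(a)-\log w(a')$ has conditional mean increment $\gamma_n[\Pi(a)-\Pi(a')]/K$. Its conditional variance is $O(\gamma_n)$ because $x\ge\gamma_n/K$. With $t_n=\sum_{j\le n}\gamma_j$, we have $\sum\gamma_n/t_n^2<\infty$, so the martingale part is $o(t_n)$ almost surely. Thus $w(a)/w(a')\to0$ on the event in Definition 1. □

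## 3. Market making with algorithms

### 3.1. The stage game

We use the game of Cartea, Chang and Penalva (2022). Offers are distances from the midprice and lie on a grid $\mathcal A\subset(0,2]$ that contains the monopoly offer $2$. One offer is filled at each iteration. Player $i$ receives $a_i$ with probability $e^{-\mu a_i}/\sum_je^{-\mu a_j}$, and zero otherwise. The latency parameter $\mu>0$ measures the strength of price priority. With continuous offers, the Bertrand–Nash offer is

$$a_{BN}=\min\{2,\ b_*/\mu\},\qquad b_*=I/(I-1).$$

A grid is *graduated* if the numbers $a^{-3}$, $a\in\mathcal A$, form an arithmetic progression. Write $\underline a$ for its lowest offer and $\vartheta$ for its largest tick. For $\varepsilon\in(0,1)$, we require

$$\underline a\le c_0/\mu,\qquad \vartheta\le c_0\,\varepsilon^2/\mu^2, \tag{6}$$

where $c_0>0$ is a small absolute constant fixed in Appendix A. A grid that satisfies (6) for some $\bar\mu\ge1$ does so for every $\mu\le\bar\mu$. Such a grid exists with $O(\bar\mu^5/\varepsilon^2)$ offers.

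### 3.2. Undercutting on a graduated grid

In this subsection, in the proof of Theorem 1 and in Appendix A, we measure prices in units of $1/\mu$. The top offer is then $A=2\mu$. We assume $A>b_*$, because otherwise no offer exceeds $a_{BN}$. Condition (6) says that $\underline a\le c_0$ and that the largest tick $\Delta$ is at most $2c_0\varepsilon^2/A$.

With $S=\sum_{j\ne i}e^{-a_j}$, the gain from replacing an offer $a$ by $a'<a$ is

$$\frac{a'}{1+e^{a'}S}-\frac{a}{1+e^{a}S}=\frac{(a'e^{a}-ae^{a'})S-(a-a')}{(1+e^{a'}S)(1+e^{a}S)}. \tag{7}$$

Let $\sigma(t)=1/(1+e^{-t})$. The payoff against a single rival offer $z\in\mathbb R$ is $p_z(y)=y\,\sigma(z-y)$. It is strictly log-concave on $y>0$. Its maximiser $b(z)>1$ solves $(b-1)e^b=e^z$.

Call $a'<a$ a *$z$-pair*, and $z$ its *threshold*, if $p_z(a')=p_z(a)$. By (7), a pair has at most one threshold, and $p_z(a')>p_z(a)$ exactly when it has a threshold above $z$. A policy is *$z$-ordered* if $x(a')\ge x(a)$ for every pair $a'<a$ on the grid with threshold above $z$. Define $z_\varepsilon$ by $b(z_\varepsilon)=b_*+\varepsilon/2$.

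**Proposition 2** *On a graduated grid that satisfies (6), the following hold for all $I\ge2$ and $z\ge z_\varepsilon$.*

*2.1 If every rival's policy is $z$-ordered, then $\Pi(a')>\Pi(a)$ for every pair $a'<a$ on the grid with threshold at least $z$.*

*2.2 A $z$-ordered policy has mean at most $b(z)+\Delta$.*

For a proof see Appendix A.

The hypothesis of 2.1 concerns thresholds above $z$, while its conclusion includes $z$ itself. This allows an induction. The reason behind it is that a $z$-ordered rival who puts weight on a high offer must put as much weight on each of the many closely spaced offers that outrank it.

## 4. Tick schedules and supracompetitive offers

### 4.1. A graduated tick

Let $\bar a_i(n)=\sum_a a\,x_i(a;n)$ be player $i$'s expected offer.

**Theorem 1** *Let $I\ge2$, $\mu>0$ and $\varepsilon\in(0,1)$, and let the grid be graduated and satisfy (6).*

*1.1 If all players use ordinal algorithms, not necessarily the same, then almost surely*

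$$\limsup_{n\to\infty}\bar a_i(n)\le(1+\varepsilon)\,a_{BN}\quad\text{for every } i.$$

*1.2 Suppose all players use Q-learning, each with her own $\tau$ and $\delta$, and each with initial Q-values that are equal across actions. There is $C$, depending on these data, the game and $q$, such that for all learning rates satisfying (1) with exponent $q$,*

$$\mathbb P\big(\bar a_i(n)\le(1+\varepsilon)\,a_{BN}\ \text{ for all } i \text{ and } n\big)\ge1-C\sum_{i,n}\gamma_{i,n}^q .$$

**Proof** For 1.1, fix a path on which the implication in Definition 1 holds for all players and pairs. Let $\Omega$ be the compact set of limit points of the policy profile.

Suppose some policy in $\Omega$ has $x_i(a)>x_i(a')$ for a pair $a'<a$ with threshold above $z_\varepsilon$. Choose such a pair with the largest threshold $z$. Then all policies in $\Omega$ are $z$-ordered, so Proposition 2.1 gives $\Pi_i(a')>\Pi_i(a)$ throughout $\Omega$. By compactness, $\liminf[\Pi_i(a';n)-\Pi_i(a;n)]>0$. Ordinality now gives $x_i(a)\le x_i(a')$ on $\Omega$, a contradiction.

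Hence all limit policies are $z_\varepsilon$-ordered. By Proposition 2.2, their means are at most $b_*+\varepsilon/2+\Delta<(1+\varepsilon)b_*$.

For 1.2, consider the pairs with threshold above $z_\varepsilon$. Proposition 2 and compactness give $d,\eta>0$ with the following property. If $W\le2\eta$ for all players and all these pairs, then each such pair has $\Pi(a')-\Pi(a)\ge d$, and each mean is at most $(1+\varepsilon)b_*$.

Initially every $W$ is zero. If the learning rates are small and none of the events $B_j$ occurs, then (5) and induction give $W_n\le2\eta$ for all $n$. Now sum (4) over players, pairs and $j$. Enlarging $C$ makes the claim vacuous when the learning rates are not small. □

Lower offers are filled more often, so the expected transaction price is at most the average of the $\bar a_i(n)$. The same holds for the expected best offer. Theorem 1 therefore caps both trading costs and the quoted half-spread.

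### 4.2. A uniform tick

Let $I=2$ and $\mathcal A=\{\vartheta,2\vartheta,\dots,2\}$. Every symmetric pure equilibrium offer is at most $2/\mu+2\vartheta$, because above this level it pays to undercut by one tick.

**Theorem 2** *There are $\mu_0,\vartheta_0>0$ such that, for all $\mu\ge\mu_0$ and $\vartheta\le\vartheta_0$, the following holds for every $\delta$ close enough to one and then every large enough $\tau$. Let both players use Q-learning with parameters $(\tau,\delta)$ and zero initial Q-values. For every $\eta>0$ there are learning rates that satisfy (1), with $\sum_{i,n}\gamma_{i,n}^2<\eta$, such that with probability at least $1-\eta$,*

$$\sum_{a,a'}\min\{a,a'\}\,x_1(a;n)\,x_2(a';n)\ge\frac17\qquad\text{for every } n.$$

For a proof see Appendix B.

The mechanism is a cycle. Player two learns high Q-values while player one quotes a high offer. When player one undercuts, no offer meets player two's expectations, so her leading Q-value falls until it meets the others. She then randomises over the whole grid, however large $\tau$ is. A uniform grid has enough high offers for this to draw player one back up, and the cycle restarts.

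### 4.3. Other demand systems

The ranking argument extends beyond logit fills if one accepts an exponentially graded grid.

**Proposition 3** *Let the expected payoffs $\pi_i$ be continuously differentiable on $[0,2]^I$. Suppose that, for some $a^*\in[0,2]$, we have $\partial\pi_i/\partial a_i<0$ whenever $a_i=\max_ja_j>a^*$. For every $\varepsilon>0$ there is $\lambda$ such that, on every sufficiently fine grid from $0$ to $2$ that is equally spaced in $e^{-\lambda a}$, ordinal algorithms satisfy $\limsup_n\bar a_i(n)\le a^*+\varepsilon$ almost surely.*

**Proof** By compactness, there are $d>0$ and $\eta\in(0,\varepsilon/4)$ such that $\partial\pi_i/\partial a_i\le-d$ when $a_i\ge a^*+\varepsilon/4$ and $\max_ja_j\le a_i+2\eta$. Take all ticks below $\eta$, and the step in $e^{-\lambda a}$ below $e^{-2\lambda}$.

Suppose all limit policies are non-increasing from an offer $b$ upwards, as is trivially true for $b=2$. Counting offers shows that each has mass at most $e^{-\lambda\eta}$ above $b+\eta$. Let $b'$ be the next lower offer. If $b'\ge a^*+\varepsilon/4$ and $\lambda$ is large, then expected marginal payoffs are negative on $[b',b]$. Ordinality extends the monotonicity to $b'$.

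The induction reaches some $b\le a^*+\varepsilon/2$. All limit means are then at most $b+\eta+2e^{-\lambda\eta}\le a^*+\varepsilon$. □

## 5. Discussion and conclusions

### 5.1. The choice of algorithms

The grid in Theorem 1 is fixed before the algorithms are chosen. No choice of temperature, discount factor, initial Q-values or learning rates within (1) defeats the asymptotic cap. The proof does use decreasing learning rates and a smooth choice rule. It does not cover constant learning rates, $\epsilon$-greedy exploration, or algorithms that condition on past prices, as in Calvano et al. (2020).

### 5.2. Implications for regulation

Two fine grids can have nearly the same equilibria and very different long-run spreads. An equilibrium analysis of a tick reform can therefore miss its effect on learning algorithms.

Our bound is one-sided, and offers may lie below $a_{BN}$. The graduated grid is anchored at the common zero-profit price, which is the midprice in this model. We also do not claim that the fourth power is the least steep schedule that works.

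## Appendix A. Proof of Proposition 2

Fix $z$, and write $p=p_z$ and $b=b(z)$. Since $z-b=\log(b-1)$, the conditions $z\ge2$, $b\ge2$ and $z\ge b$ are equivalent. Every $z$-pair $(l,r)$ has $l<b<r$.

**Lemma 1** *A $z$-ordered policy is a mixture of laws, each of which can be coupled within distance $\Delta$ to a law of one of three types:*

- *(P) a point mass in $(0,b]$;*
- *(L) the density proportional to $y^{-4}$ on $[l,r]$, where $(l,r)$ is a $z$-pair;*
- *(F) the density proportional to $y^{-4}$ on $[\underline a,r]$, where $r>b$.*

**Proof** Any policy is a mixture of the uniform laws on its upper level sets. Let $U$ be such a set and $r=\max U$. If $r\le b$, only type (P) is needed. Otherwise, let $(l,r)$ be the $z$-pair ending at $r$. Every offer in $(l,r)$ has a larger value of $p$ than $r$ does, so it belongs to $U$. The members of $U$ outside $(l,r]$ are of type (P).

In the variable $t=y^{-3}$, the offers in $(l,r]$ are $r^{-3}+ks$ for $0\le k\le j$, where $s$ is the step of the grid. The interval from $r^{-3}$ to $\max\{l,\underline a\}^{-3}$ has length between $js$ and $(j+1)s$. The quantile coupling of the two uniform laws therefore moves $t$ by at most $s$, and so moves $y$ by at most $\Delta$. A uniform law in $t$ has density proportional to $y^{-4}$. □

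For a $z$-pair $(a',a)$, equation (7) gives

$$\psi(y):=a'\sigma(y-a')-a\,\sigma(y-a)=(a-a')(e^{z-y}-1)\,\sigma(y-a')\,\sigma(y-a). \tag{A.1}$$

**Lemma 2** *Every $z$-pair $(l,r)$ satisfies the following.*

*(i) $\int_l^r(b-y)\,y^{-4}dy\ge0$.*

*(ii) If $z\le2$, then $\int_l^r(e^b-e^y)\,e^y\,y^{-4}dy\ge0$.*

*(iii) If $z\ge2$, then $\int_l^r\psi(y)\,y^{-3}dy\ge0$ for every $z$-pair $(a',a)$.*

**Proof** Put

$$\phi(y)=\frac{y\,p'(y)}{p(y)}=1-y\,\sigma(y-z)=e^{-z}\sigma(z-y)\int_y^bte^t\,dt .$$

Index the pairs $(l,r)$ by $\omega=-\log p(l)$. As $\omega$ increases, the interval grows from the point $b$, and for continuous $f$,

$$\frac{d}{d\omega}\int_l^rf=N(l)-N(r),\qquad N(y)=\frac{y\,f(y)}{\phi(y)}. \tag{A.2}$$

We have $1/y=\sigma(z-y)/p(y)$ and $p(l)=p(r)$. So we may replace any factor $1/y$ in $N$ by $\sigma(z-y)$ without changing the sign of (A.2).

(i) Up to a positive factor, $N$ becomes $\sigma(z-y)^2$ divided by the average of $te^t$ between $y$ and $b$. This is decreasing in $y$.

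(ii) Up to a positive factor, $N$ becomes $\sigma'(y-z)/\bar t(y)$, where $\bar t(y)=\int_y^bte^tdt\big/\int_y^be^tdt$ is positive and increasing. It suffices to show $l+r\ge2z$, which gives $\sigma'(l-z)\ge\sigma'(r-z)$. This is clear if $l\ge z$. Otherwise $t=z-l\in(0,z)$ satisfies

$$\frac{z+t}{z-t}\ge\frac{2+t}{2-t}\ge e^t .$$

This says that $p(z+t)\ge p(l)$, so $r\ge z+t=2z-l$.

(iii) Call the integral $F(\omega)$. It starts at zero, so it suffices to show that $F<0$ implies $F'\ge0$. Suppose $F<0$. Then $r>z$ by (A.1). Define

$$G(y)=\int_{a'}^a\sigma(y-u)\,du,\qquad G'(y)=\sigma(y-a')-\sigma(y-a).$$

Both are convolutions of log-concave functions, so both are log-concave. Also, $G'$ is symmetric about $(a'+a)/2$. We claim that

$$G'(l)/l\ge G'(r)/r. \tag{A.3}$$

If $l+r\ge a'+a$, then $G'(l)\ge G'(r)$ and the claim follows. Otherwise, write

$$\psi(y)=\int_{a'}^a[u\,\sigma'(y-u)-\sigma(y-u)]\,du=y\,G'(y)-G(y)+R(y),$$

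where $R(y)=\int_{a'}^a(u-y)\,\sigma'(u-y)\,du$. The function $R$ is odd about $(a'+a)/2$ and nonnegative to the left of that point. Since $l+r<a'+a$, we have $\int_l^rR\,y^{-2}dy\ge0$. Moreover, $\psi(y)(1-z/y)\le0$. Hence

$$\frac{G(r)}r-\frac{G(l)}l\le\int_l^r\psi\,y^{-2}dy\le zF<0 .$$

Because $G'/G$ is decreasing, (A.3) follows.

Next, $\psi$ is a positive multiple of $(1-e^{y-z})G'(y)$. Up to a positive factor, $N$ therefore becomes $\rho(y)G'(y)/y$, where

$$\rho(y)=\frac{(1-e^{y-z})\,\sigma(z-y)}{\phi(y)},\qquad \frac1{\rho(y)}=1+\frac{2-y}{e^{z-y}-1}.$$

Both $\rho(l)$ and $\rho(r)$ are positive. From $e^{z-l}-1\ge z-l\ge2-l$, we get $\rho(l)\ge1/2$. From $1-e^{z-r}\le r-z\le r-2$, we get $\rho(r)\le1/2$. Together with (A.3), this gives $F'\ge0$. □

Now fix a $z$-pair $(a',a)$ on the grid. For a law $\nu$ of $y$, with $s=e^{-y}$, define

$$\kappa(s)=\frac1{(s+e^{-a'})(s+e^{-a})},\qquad \Gamma(\nu)=e^z\,\frac{\mathbb E[s\,\kappa(s)]}{\mathbb E[\kappa(s)]}.$$

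**Lemma 3** *If $c_0$ is small enough, there is an absolute constant $c_1>0$ such that every law of type (P), (L) or (F) satisfies*

$$\Gamma\ge b-1\quad\text{if } z\le2,\qquad \Gamma\ge1+\frac{c_1\min\{1,z-b\}^2}{z}\quad\text{if } z>2 .$$

**Proof** *Type (P).* Here $\Gamma\ge e^{z-b}=b-1$, which gives both bounds.

*Type (L), $z\le2$.* The function $s^2\kappa(s)$ is increasing. Chebyshev's association inequality, under the law tilted by $s^{-2}$, gives $\Gamma\ge e^z\,\mathbb E[e^y]/\mathbb E[e^{2y}]$. By Lemma 2(ii), this is at least $e^{z-b}$.

*Type (L), $z>2$.* Let $\tilde{\mathbb E}$ refer to the density proportional to $\kappa(e^{-y})y^{-4}$ on $[l,r]$. Lemma 2(iii) says that $\tilde{\mathbb E}[y(e^{z-y}-1)]\ge0$. Thus

$$\Gamma-1=\tilde{\mathbb E}[e^{z-y}-1]\ge\tilde{\mathbb E}\big[(e^{z-y}-1)(1-y/z)\big].$$

Let $d=\min\{1,z-b\}/2$. The last integrand is nonnegative, and it is at least $d^2/(2z)$ on the event $|y-z|\ge d$. This event is certain if $r\le z-d$. Otherwise $[z-2d,z-d]\subset[b,r]$. The log-density is 2-Lipschitz on $[b,r]$, so the event has probability at least $1/(1+2e^3)$.

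*Type (F).* As $u\to\infty$,

$$u^3\int_{u/2}^\infty[u\,\sigma'(y-u)-2\sigma(y-u)]\,y^{-4}dy\longrightarrow1-\tfrac23 .$$

Choose an absolute constant $L\ge4$ such that the integral is positive for $u\ge L$. The integrand changes sign once, from positive to negative, at a point $y\ge u$. Its integral over $[\underline a,r]$ is therefore nonnegative. So $D(u)=\mathbb E\,\sigma(y-u)$ satisfies $-(uD)'\ge D$ for $u\ge L$. If $a'\ge L$, then $\mathbb E\,\psi\ge(a-a')D(a)$, and (A.1) gives $\Gamma\ge2$.

If $a'<L$, then $\kappa(e^{-y})\le e^{L+\min\{y,a\}}$. The equality $p(a')=p(a)$ gives

$$e^a/a\le(e^z+e^{a'})/a'\le(e^z+e^L)/\underline a .$$

As $a>1$ and $r>1$, there are absolute constants $C_k$ with

$$\mathbb E[\kappa;\,y>\tfrac12]\le C_1\underline a^3\int_{1/2}^\infty e^{\min\{y,a\}}y^{-4}dy\le C_2\,\underline a^3\,\frac{e^a}a\le C_3\,\underline a^2(1+e^z).$$

On $y\le1/2$, we have $1/4\le\kappa\le e^{1/2}s\kappa$. In particular, $\mathbb E[s\kappa]\ge1/10$ for small $c_0$. Hence

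$$e^z/\Gamma\le e^{1/2}+10\,C_3\,c_0^2\,(1+e^z).$$

For small $c_0$, the right-hand side is at most $2<e^b$ when $z\le2$, and at most $e^z/2$ when $z>2$. □

**Proof of Proposition 2** Statement 2.2 follows from Lemmas 1 and 2(i), because a law of type (F) has mean at most $3\underline a/2<b$.

For 2.1, a $z$-ordered policy is $z'$-ordered for every $z'>z$. So we may assume that the pair has threshold exactly $z$. By (7), we must show that $e^z\,\mathbb E[S\kappa(S)]>\mathbb E[\kappa(S)]$, where $S=\sum_{j\ne i}s_j$ and $s_j=e^{-a_j}$.

For each $t\ge0$, the ratio $\kappa(s+t)/\kappa(s)$ is non-decreasing in $s$. Condition on the rivals other than $j$, and apply Chebyshev's association inequality under the law of $s_j$ tilted by $\kappa$. This gives

$$e^z\,\mathbb E[s_j\kappa(S)]\ge\Gamma(x_j)\,\mathbb E[\kappa(S)].$$

It thus suffices to show that $\sum_{j\ne i}\Gamma(x_j)>1$.

Moving $y$ by at most $\Delta$ changes $\kappa$ by a factor of at most $e^{2\Delta}$, and $s\kappa$ by at most $e^{\Delta}$. Lower bounds on $\Gamma$ pass to mixtures. By Lemma 1, each $\Gamma(x_j)$ is therefore at least $e^{-3\Delta}$ times the bound in Lemma 3. There are three cases.

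- If $z\le2$, the sum is at least $e^{-3\Delta}(I-1)(b-1)\ge e^{-3\Delta}(1+\varepsilon/2)$.
- If $z>2$ and $I\ge3$, it is at least $2e^{-3\Delta}$.
- If $I=2$, then $z-b\ge\log(1+\varepsilon/2)\ge\varepsilon/3$ and $z\le2b<2A$. The sum is at least $e^{-3\Delta}\big(1+c_1\varepsilon^2/(18A)\big)$.

Since $\Delta\le2c_0\varepsilon^2/A$ and $A>1$, each bound exceeds one for a small absolute $c_0$. □

## Appendix B. Proof of Theorem 2

Prices are now in their original units, and $\pi(u,y)=u\,\sigma(\mu(y-u))$. For a policy $x$, let $\Pi^x(u)=\sum_yx(y)\pi(u,y)$ and $V(x)=\max\Pi^x$. A policy is *sharp at $a$* if it is uniform on $\{a\}$ or on $\{a-\vartheta,a\}$. For $m>V(x)$, let $s_{m,x}$ be the policy proportional to $1/(m-\Pi^x)$.

**Lemma 4** *Let $\vartheta+1/\mu$ be small, and let $o(1)$ refer to this quantity. Let $x$ be sharp at $a\in[0.49,1.1]$, and let $m\ge0.85$ with $m>V(x)$.*

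*(i) The uniform law on the best replies to $x$ is sharp at an offer that equals $a-o(1)$ and is at most $a-\vartheta$. Also $V(x)=a+o(1)$. The uniform law on the best replies to the uniform policy is sharp at $1+o(1)$.*

*(ii) On the grid, $\Pi^x$ is strictly increasing in $(0,0.45]$. The payoffs against $s_{m,x}$ and against the uniform policy are strictly increasing in $(0,0.5]$.*

*(iii) Every best reply to $s_{m,x}$ lies in $[0.49,a)\cup[0.9,1.1]$.*

*(iv) For all but finitely many $m$, this best reply is unique.*

**Proof** (i) Convolution preserves log-concavity of sequences, and the factor $u$ makes it strict. So in both cases there is one best reply or two adjacent ones. Against the uniform policy, the payoff is $u(2-u)/2+o(1)$. Against $x$, it is at most $u$, and outside any fixed neighbourhood of $a$ it equals $u\mathbf 1\{u<a\}+o(1)$.

Finally, lowering an offer $u\ge a$ by one tick multiplies its fill probability by at least $2\sigma(\mu\vartheta)\ge1+\min\{\mu\vartheta,1\}/3$. It divides the price by at most $1+3\vartheta$, so it is profitable.

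(ii) For large $\mu$, $\pi(u,y)$ is increasing in $u\le y-0.01$. This proves the first claim.

The policy $s_{m,x}$ has weights $w=m/(m-\Pi^x)\ge1$, and $w(y)\le2.6$ for $y\le0.52$. The weight in excess of $2.6$ thus contributes a non-decreasing payoff on $(0,0.5]$. For the remaining weight, put

$$D(u)=\vartheta\sum_y\min\{w(y),2.6\}\,\sigma(\mu(y-u)).$$

Telescoping gives $D(u)-D(u+\vartheta)\le2.6\,\vartheta$, and $D\ge1.5-o(1)$ on $(0,0.5]$. Each increment of $uD(u)$ there is at least $\vartheta(1.5-1.3-o(1))>0$. The uniform policy is the case $w=1$.

(iii) The lower bound $0.49$ follows from (ii). For $y>a$, we have $\Pi^x(y)\le y\,\sigma(\mu(a-y))\le0.55$, so $w(y)-1\le7e^{-\mu(y-a)}$. Therefore

$$\vartheta\sum_yw(y)\pi(u,y)=u(2-u)+H(u)+o(1),\qquad H(u)=\vartheta\sum_{y\le a}(w(y)-1)\pi(u,y),$$

uniformly in $u$, $m$ and $x$.

Suppose $u\ge a$ is a best reply with $|u-1|>0.1$. Comparison with an offer near $1$ gives $H(u)\ge0.01-o(1)$. Move to the offer nearest $u-0.001$. This multiplies every fill probability in $H$ by at least $2-o(1)$, and hence $H$ by at least $1.9$. It lowers $u(2-u)$ by at most $0.002+o(1)$. The move is profitable, a contradiction.

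(iv) Two offers $u\ne u'$ tie when

$$\sum_y\frac{\pi(u,y)-\pi(u',y)}{m-\Pi^x(y)}=0 .$$

We show that this rational function of $m$ has a pole. The offers in $[0.1,0.3]$ have distinct values of $\Pi^x$. Only offers within $0.01$ of $a$ can share these values, and there are far fewer of those. So at least two values are attained by a single $y$. By (7), the numerator vanishes for at most one $y$. □

The next lemma describes one learner facing constant payoffs. Its second part is a softmax counterpart of the sliding along ties in Banchio and Mantegazza (2022).

**Lemma 5** *Consider (2) on the invariant box $[0,2/(1-\delta)]^K$, with constant $\Pi\in[0,2]^K$. Put $M=\max Q$ and $m=(1-\delta)M$.*

*(i) For fixed $\tau$, $Q$ converges to $Q^*=\Pi+\delta\max\Pi/(1-\delta)$, uniformly in $\Pi$ and $Q(0)$.*

*(ii) Let $h>0$ and $T=4K/h$. Suppose the initial Q-values differ by at most $3$, and $m(0)-2T(1-\delta)\ge\max\Pi+h$. Then $M$ falls by an amount in $[4,2T]$ during $[0,T]$. As $\tau\to\infty$, the Q-values at time $T$ differ by $o(1)$, and the policy is within $o(1)$ of the one proportional to $1/(m(T)-\Pi)$. These estimates are uniform in $\Pi$ and $Q(0)$.*

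**Proof** (i) The upper derivative of $\|Q-Q^*\|_\infty$ is at most $-(1-\delta)\min_ax(a)\,\|Q-Q^*\|_\infty$, and $\min_a x(a)$ is bounded below on the box.

(ii) For almost every $t$, $\dot M=x(a)(\Pi(a)-m)$ at a maximiser $a$, where $x(a)\ge1/K$. Thus $\dot M\ge-2$, and so $\dot M\le-h/K$ on $[0,T]$.

While $M-Q(a)\ge\tau^{-1/2}$, we have $|\dot Q(a)|=O(e^{-\sqrt\tau})$, so this gap closes at rate at least $h/K-o(1)$. All gaps are therefore at most $\tau^{-1/2}$ on $[0.9T,T]$. On $[T-\tau^{-1/4},T]$, it follows that

$$\frac d{dt}e^{-\tau Q(a)}=\frac\tau Z\,[Q(a)-\delta M-\Pi(a)]=\frac\tau Z\,[m(T)-\Pi(a)+o(1)].$$

Over this interval, each $e^{-\tau Q(a)}$ grows by a factor of at least $\exp(\tau^{3/4}h/K-\tau^{1/2})$, which tends to infinity. Its final value is hence $(m(T)-\Pi(a)+o(1))\int\tau/Z\,dt$. The policy is proportional to the reciprocals of these values. □

**Proof of Theorem 2** Fix $\mu$ and $\vartheta$ as in Lemma 4. From now on, $o(1)$ refers to $\tau\to\infty$. We first construct an ideal path on which the players take turns: one follows (2) while the other is frozen.

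*Step 1: constants.* Let $x^0$ be sharp at $a_0\in[0.9,1.1]$, and put $m^0=V(x^0)\ge0.89$. Let $\mathcal X$ be the set of policies that are sharp at an offer in $[0.49,a_0-2\vartheta]$. Their supports lie strictly below that of $x^0$, so $V(x)<m^0$ on $\mathcal X$.

There are finitely many choices of $x^0$ and $x\in\mathcal X$. By Lemma 4(iv), there is $h\in(0,0.01)$ such that, for all of them, $V(x)<m^0-3h$ and the best reply to $s_{m,x}$ is a single offer $\beta(x)$ that does not depend on $m\in[m^0-h,m^0)$.

Put $T=4K/h$, and take any $\delta$ with $2KT(1-\delta)<h/2$. For $m$ in the compact interval $J=[m^0-h,\,m^0-(1-\delta)]$, the offer $\beta(x)$ beats every other offer by at least some $2g>0$. We take $g$ common to all $x^0$ and $x$. It does not depend on $\tau$.

A *short turn* lasts $T$. A *long turn* lasts a fixed time, depending on $\tau$, after which the error in Lemma 5(i) is below $e^{-\tau}$.

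*Step 2: one round.* Suppose player one's policy is exponentially close in $\tau$ to $x^0$. Give player two a long turn. Her level $m$ becomes $m^0+o(1)$, and her Q-values differ by less than $3$. Her policy is exponentially close to the uniform law on her best replies. Then give player one a long turn. By Lemma 4(i), her policy is within $o(1)$ of some $x\in\mathcal X$ determined by $x^0$.

Now give player two a short turn and player one a long turn. By Lemma 5(ii), player two's policy becomes $s_{m,x}+o(1)$ with $m\in J$, and her Q-values differ by $o(1)$. Player one's Q-value at $\beta(x)$ then exceeds all her others by more than $g$.

If $\beta(x)\in[0.9,1.1]$, the round ends. Otherwise, by Lemma 4(iii), the point mass at $\beta(x)$ belongs to $\mathcal X$ and is sharp at a lower offer than $x$. Repeat the last two turns with this point mass in place of $x$. There are at most $K$ repetitions. By the choice of $\delta$, player two's level falls by less than $h/2$ in total, so Lemma 5(ii) applies each time and leaves $m\in J$.

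The ideal path begins with a long turn of player one against player two's uniform initial policy. By Lemma 4(i), this prepares the first round. Each round prepares the next, with $x^0$ the point mass at the final $\beta(x)$. The sequence of turns is deterministic and alternates between the players.

*Step 3: the spread.* By Lemma 4(ii), for large $\tau$ the active player always faces payoffs that are strictly increasing in $(0,0.45]$. By (3), both players' Q-values therefore remain non-decreasing there. They are strictly increasing there at the end of each round.

Let $u\ge0.44$ be the largest offer in $(0,0.45]$. Each policy gives probability at most $t/u$ to $(0,t]$, for $t\le u$. The expected best offer is thus at least

$$\int_0^u(1-t/u)^2dt\ge0.44/3>1/7 .$$

*Step 4: the algorithms.* Fix a large $\tau$. For each offer $a\in[0.9,1.1]$, let $\mathcal K_a$ be the compact set of states in the box such that both players' Q-values are non-decreasing in $(0,0.45]$, and player one's Q-value at $a$ leads by at least $g$.

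Steps 2 and 3 apply to every state in $\mathcal K_a$. The corresponding round maps $\mathcal K_a$ into the next such set, with all its defining inequalities strict. By compactness, there is $\chi>0$ with the following property. A path in the box that starts in $\mathcal K_a$ and stays within $\chi$ of the ideal round from the same starting point ends in the next set, and keeps the expected best offer above $1/7$. The same holds for the initial turn together with the first round.

Number the turns $j=0,1,\dots$, with durations $T_j$, and take $\gamma,\zeta\in(0,1)$. Let turn $j$ last $\lceil T_j/(\gamma\zeta^j)\rceil$ iterations. Give the active player the learning rate $\gamma\zeta^j$ and the other player $\gamma\zeta^{j+1}$. Since turns alternate, each player's rates are non-increasing. Their sum diverges, and the sum of their squares is $O(\gamma/(1-\zeta))$.

Let $Y$ be the supremum over all iterations of the norm of the martingale part of the Q-values. The vector field in (2) is bounded and Lipschitz on the box, and rounds have bounded duration. By the discrete Gronwall inequality, the distance from the ideal path within any round is at most $C(\zeta+\gamma+Y)$, where $C$ does not depend on the round, $\zeta$ or $\gamma$. By Doob's inequality, $\mathbb E\,Y^2=O(\gamma/(1-\zeta))$.

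Choose $\zeta$ small, and then $\gamma$ small. The sum of squared rates is then below $\eta$, and $C(\zeta+\gamma+Y)<\chi$ with probability at least $1-\eta$. On this event, induction over rounds proves the theorem. □
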